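# Recovering a Random Sample on the Rotation Group from its Pole Figures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel density estimation on $\mathrm{SO}(3)$ starts from individual crystal orientations. A diffraction experiment provides only pole figures, which are blind to all Fourier coefficients of odd degree. We prove that nonnegativity removes this ambiguity for a polycrystal whose $N$ orientations are drawn independently from a bounded density.

Suppose that the pole figures of $J$ well distributed directions, for instance the short directions of a lattice, are known up to degree $L$. Let $L$ be large and $\log^aL\le J\le L$, where $a$ is an absolute constant. If $N\le JL^2/\log^aL$, then with high probability these data determine every orientation and every grain volume exactly. Up to the logarithm this bound is the number of data, and it cannot be improved. We also bound the ghost error for continuous textures concentrated near such a sample.

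Finally, we consider noisy pole figures, equal grain volumes and Sobolev densities of order $s>3/2$. Below a corresponding threshold, which is again sharp up to a logarithmic factor, we attain the known optimal-kernel bound on the mean integrated squared error for directly observed orientations, including its leading constant.

## 1 Introduction

The orientation density function $f$ of a polycrystal is measured in two ways. Electron back scattering diffraction yields individual orientations $X_1,\dots,X_N\in\mathrm{SO}(3)$. Hielscher [9] treats them as an independent sample and studies the kernel density estimator

$$f^*_\psi(x)=\frac1N\sum_{n=1}^N\psi(X_n^{-1}x).$$

For densities of Sobolev order $s$ he finds the kernel that minimizes a natural bound on the mean integrated squared error (MISE), and obtains the rate $N^{-2s/(2s+3)}$ with an explicit constant.

X-ray and neutron diffraction yield instead, for each of several lattice directions $h$, the distribution of the unlabelled points $\pm X_nh$ on the sphere, at a finite resolution. This distribution is called a *pole figure*. In this paper we ask how many grains a specimen may contain before its pole figures become less informative than the list of its orientations.

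The linear theory gives little hope. Pole figures depend only on the Fourier coefficients of even degree, which is the *ghost phenomenon* of Matthies [12]. Finitely many pole figures do not even determine those. The standard remedy is to impose nonnegativity, as in the zero range method [2], conditional ghost correction [13] and the MTEX algorithm [10]. This works well in practice for sparse textures, see [5], but we are not aware of a theorem that describes its range of validity.

Existing approaches to exact recovery stop early. Filbir and Schröder [8] recover a discrete measure on $\mathrm{SO}(3)$ from all its Fourier coefficients up to degree $L$, including the odd ones, if its atoms are separated by a multiple of $1/L$. A random sample has this separation only for $N=\mathcal O(L^{3/2})$. One may also first locate the poles in each pole figure, for instance by Prony's method [11], and then match them by an indexing algorithm [16]. Since one pole figure consists of $\mathcal O(L^2)$ numbers, this requires $N=\mathcal O(L^2)$. Beyond that point the diffraction spots overlap.

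Our main result is that neither the ghost phenomenon nor the overlap of spots limits the recovery. Assume that $J$ pole figures are known up to degree $L$. The directions have to be regular in the sense of Section 2.2, which holds for the short directions of every lattice. Let $L$ be large, let $f$ be bounded, and suppose that

$$\log^aL\le J\le L,\qquad N\le \frac{JL^2}{\log^aL}. \tag{1}$$

We show in Theorem 7 that, with high probability, the true orientation measure is the only nonnegative measure with the given pole figures, whatever the grain volumes are. For $N>J(L+1)^2$ this is false. When $J$ is of order $L$, almost $L^3$ grains are recovered, although a resolution cell of a pole figure then contains almost $L$ poles on average. Theorem 8 is a stable version for continuous textures whose mass lies mostly within distance $L^{-1}\log^8L$ of the sample.

We then return to the MISE. Let the grains have equal volumes, let $f$ lie in a Sobolev ball of order $s>3/2$, and let each pole figure coefficient carry Gaussian noise of known variance $\sigma^2/N$. If (1) holds with $(1+\sigma^2)N$ in place of $N$, Theorem 9 gives estimators $\tilde f_\psi$ based on the pole figures such that

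$$\mathbb E\|\tilde f_\psi-f^*_\psi\|^2\le\frac{\|\psi\|^2}{N\log L}$$

for every kernel of degree at most $L/2$. Here $f^*_\psi$ is averaged over the crystal symmetry. The right hand side is negligible compared with the variance term $\|\psi\|^2/N$ in [9]. Theorem 10 shows that for $\sigma\ge1$ the rate $N^{-2s/(2s+3)}$ is lost once $\sigma^2N/(JL^2)\to\infty$.

The proof constructs a nonnegative function that is a sum of functions of single poles and vanishes exactly at the sample. Such certificates are standard in sparse recovery; see [7] for random measurement matrices and [15] for discrete tomography. We borrow the use of a Neumann series from [4], products of nonnegative factors from [14], and the treatment of random submatrices from [17, 6].

In our problem the measurements are deterministic, there are no random signs, and the points form close clusters. We handle all three difficulties by writing the certificate as $tS$, up to a small correction. The explicit factor $t$ carries the zeros. The factor $S$ solves a linear equation and is shown to be uniformly close to one.

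The results are asymptotic. The proof gives $a=600$, and we have not tried to lower this exponent.

## 2 Harmonic Analysis of Pole Figures

We write $G=\mathrm{SO}(3)$. All functions are real valued, and the invariant measures on $G$ and $\mathbb S^2$ have total mass one. The symbol $\|\cdot\|$ denotes the $L^2$-norm or the corresponding operator norm. The rotation angle of $x$ is $\omega(x)$, and $d(x,y)=\omega(x^{-1}y)$.

### 2.1 Polynomials

Let $\pi_\ell$ be the representation of $G$ on the real spherical harmonics of degree $\ell$. Its character is $\chi_\ell=\sum_{|j|\le\ell}\cos j\omega$, and its matrix entries span the space $\mathrm{Harm}_\ell$. If $f_\ell$ is the component of $f$ in this space, we put, as in [9],

$$\|f\|_{2,s}^2=\sum_{\ell\ge1}\ell^s(\ell+1)^s\|f_\ell\|^2 .$$

The elements of $\mathcal P_L=\bigoplus_{\ell\le L}\mathrm{Harm}_\ell$ are called polynomials of degree at most $L$, and $\Pi_L$ is the orthogonal projection onto them. Degrees add under multiplication, and

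$$\|f_\ell\|_\infty\le(2\ell+1)\|f_\ell\|,\qquad \|F\|_\infty\le CL^{3/2}\|F\|\quad(F\in\mathcal P_L).$$

Along a geodesic, $F\in\mathcal P_L$ is a trigonometric polynomial of degree at most $L$. By Bernstein's inequality its first two derivatives are bounded by $L\|F\|_\infty$ and $L^2\|F\|_\infty$. Hence there is a set of at most $CL^3$ points on which every element of $\mathcal P_{2L}$ attains at least half of its supremum norm. We call it *the net*.

For the Legendre polynomials with $\ell\ge1$ we use the classical bounds

$$|P_\ell|\le1,\qquad |P_\ell'|\le\ell^2,\qquad |P_\ell(\cos\theta)|\le(\ell\sin\theta)^{-1/2}. \tag{2}$$

### 2.2 Pole Figures

Let $H=\{h_1,\dots,h_J\}$ be a set of pairwise nonparallel unit vectors. Let $\mathcal Y\subset L^2(\mathbb S^2)^J$ be the space of $J$-tuples of even spherical polynomials of degree at most $L$. We define

$$(Aq)(x)=\sum_{j=1}^Jq_j(xh_j)\quad(q\in\mathcal Y),\qquad V=A\mathcal Y\subset\mathcal P_L .$$

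The *pole figures up to degree $L$* of a finite measure $\mu$ on $G$ form the element $A^*\mu\in\mathcal Y$ given by $\langle A^*\mu,q\rangle=\int Aq\,\mathrm d\mu$. Two measures have the same pole figures if and only if their integrals agree on $V$. The space $V$ contains the constants, is orthogonal to all harmonics of odd degree, and has dimension at most $J(L+1)^2$.

We call $H$ *$\kappa$-regular* if, for every even Lipschitz function $\phi$ on $\mathbb S^2$,

$$\Big|\frac1J\sum_{j}\phi(h_j)-\int_{\mathbb S^2}\phi\Big|\le\kappa J^{-1/3}\operatorname{Lip}\phi,\qquad\text{and}\qquad\frac1{J^2}\sum_{i\ne j}\frac1{|h_i\times h_j|}\le\kappa . \tag{3}$$

The directions occurring in diffraction have this property.

**Lemma 1.** *Let $H$ consist of the directions of the primitive vectors of length at most $\varrho$ in a lattice in $\mathbb R^3$, one from each antipodal pair. Then $H$ is $\kappa$-regular with $\kappa$ depending only on the lattice.*

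*Proof.* We may assume that $\varrho$ is large. Let $\int\phi=0$ and $\operatorname{Lip}\phi=1$. On the lattice cell at $z\neq0$, the function $\phi(\cdot/|\cdot|)$ varies by $\mathcal O(1/|z|)$. Comparison with the integral shows that its sum over the nonzero lattice points of length at most $r$ is $\mathcal O(r^2)$. By Möbius inversion, the sum over the primitive vectors is $\sum_n\mathcal O(\varrho^2/n^2)=\mathcal O(\varrho^2)$. The same argument applied to the constant function gives $J\asymp\varrho^3$. This proves the first condition.

Now fix a primitive vector $z$ with $|z|\le\varrho$. For a nonparallel lattice vector $z'$ with $|z'|\le\varrho$, let $\delta(z')$ be its distance from the line $\mathbb Rz$. Cross products of lattice vectors lie in a fixed lattice, so $\delta(z')\ge c/\varrho$. For $r\ge1$, at most $C\varrho r^2$ of these vectors satisfy $\delta(z')\le r$. Summation over $\delta\le1$ and over dyadic values of $r$ gives $\sum_{z'}1/\delta(z')\le C\varrho^2$. The sine of the angle between $z$ and $z'$ is at least $\delta(z')/\varrho$, and the second condition follows. □

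### 2.3 An Approximate Inverse

The following operator is a discretized and truncated form of the back projection formula for the Radon transform on $G$, cf. [1].

**Lemma 2.** *Let $H$ be $\kappa$-regular, $J\le L$ and $J^{-1/15}\le\eta\le1$. There is a self-adjoint operator $\mathcal R$ with range in $V$ that commutes with left translations, preserves each $\mathrm{Harm}_\ell$, and satisfies*

$$0\le\mathcal R\le\frac{6L}JAA^*. \tag{4}$$

*The operator $\mathcal E=\mathcal R-\Pi_L$ annihilates constants. It has the form $\mathcal Eu(x)=\langle e_x,u\rangle$ with $e_x(y)=e(y^{-1}x)$, where*

$$\|e\|_\infty\le C\eta L^3,\qquad\|e\|^2\le C\frac{L^4}J,\qquad\|\mathcal E\|\le C\frac L{\eta J}. \tag{5}$$

*The constant $C$ depends only on $\kappa$.*

*Proof.* Write $n=2\ell+1$. A symmetric $n\times n$ matrix $T$ acts on $\mathrm{Harm}_\ell$ by $\operatorname{tr}(M\pi_\ell)\mapsto\operatorname{tr}(TM\pi_\ell)$. This operator commutes with left translations. By the orthogonality relations its convolution kernel is $n\operatorname{tr}(T\pi_\ell)$, and the squared $L^2$-norm of this kernel is $n\|T\|_{\mathrm{HS}}^2$.

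Let $z_h$ be the normalized zonal harmonic with pole $h$. Thus $\pi_\ell(x)z_h=z_{xh}$ and $\langle z_h,z_{h'}\rangle=P_\ell(h\cdot h')$. Put

$$T_\ell=\frac nJ\sum_{j=1}^Jz_{h_j}z_{h_j}^{\mathsf T}.$$

For even $\ell\le L$, the operator $AA^*$ acts on $\mathrm{Harm}_\ell$ by $(J/n)T_\ell$. From (2) and (3) we obtain

$$\|T_\ell\|_{\mathrm{HS}}^2=\frac{n^2}{J^2}\sum_{i,j}P_\ell(h_i\cdot h_j)^2\le\frac{n^2}J+Cn\le C\frac{nL}J. \tag{6}$$

Let $T'_\ell$ arise from $T_\ell$ by replacing all eigenvalues larger than $L/(\eta J)$ with zero. By (6), the trace norm of $T_\ell-T'_\ell$ is at most $C\eta n$. We let $\mathcal R$ act as the identity for $\ell=0$, by $2T'_\ell$ for even $2\le\ell\le L$, and as zero otherwise. All assertions except the bound on $\|e\|_\infty$ are now immediate.

For the remaining bound we claim that, for $1\le\ell\le L$ and all $y$,

$$|\operatorname{tr}(T_\ell\pi_\ell(y))-\chi_\ell(y)|\le CnJ^{-1/15}. \tag{7}$$

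Since $n\int z_hz_h^{\mathsf T}\,\mathrm dh=I$, the left hand side is $n$ times the quadrature error in (3) for $\phi(h)=P_\ell(h\cdot yh)$. If $y$ has axis $\xi$ and angle $\omega$, then

$$h\cdot yh=\cos\omega+(1-\cos\omega)(h\cdot\xi)^2 .$$

Put $\tau=J^{2/15}$. If $\ell\omega\le\tau$, then $\operatorname{Lip}\phi\le\tau^2$, and (7) follows.

Let $\ell\omega>\tau$. The angle $\theta$ between $h$ and $yh$ satisfies $\sin\frac\theta2=\sin\frac\omega2\,|h\times\xi|$ and $\cos\frac\theta2\ge|h\cdot\xi|$. Therefore

$$|\phi(h)|\le\min\big\{1,\,2(\tau|h\times\xi||h\cdot\xi|)^{-1/2}\big\}.$$

This majorant has integral at most $C\tau^{-1/2}$ and Lipschitz constant at most $C\tau$. Applying (3) to it proves (7) in this case too.

By (7) and the trace norm bound,

$$e=\sum_{\ell=1}^L(-1)^\ell(2\ell+1)\chi_\ell+\mathcal O(\eta L^3).$$

Since $|\chi_{\ell+1}-\chi_\ell|\le2$, two consecutive summands add up to $\mathcal O(L)$. Hence the sum is $\mathcal O(L^2)$, and $L^2\le\eta L^3$. □

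## 3 Estimates for a Random Sample

The operator $\mathcal E$ is not small: it equals $-I$ on the odd harmonics in $\mathcal P_L$. In this section we show that it becomes small when it is restricted to a neighbourhood of a random sample.

Let $\Gamma\subset G$ be a finite group, the crystal symmetry. Let $H$ be $\kappa$-regular, and let $X_1,\dots,X_N$ be independent with a common density bounded by $B\ge1$. We write

$$\mathcal X=\{X_n\gamma:\ 1\le n\le N,\ \gamma\in\Gamma\},\qquad\Lambda=\log L,\qquad a=600 .$$

From now on, constants may depend on $\Gamma,\kappa,B$, and $L$ is assumed to exceed a bound depending on these quantities. Throughout this section we suppose that

$$\Lambda^a\le J\le L,\qquad N\le3BJL^2\Lambda^{-a}.$$

In particular, $N\le L^3$. We apply Lemma 2 with $\eta=\Lambda^{-40}$.

### 3.1 The Restricted Error Operator

Put $\ell_0=\lfloor L/\Lambda^9\rfloor$, and consider the zonal function $k=(\chi_{\ell_0}/(2\ell_0+1))^4\in\mathcal P_{4\ell_0}$ with translates $k_x(y)=k(x^{-1}y)$. The elementary bounds for the trigonometric Dirichlet kernel give

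$$0\le k\le1,\qquad\int k\le C\ell_0^{-3},\qquad c\min\{1,\ell_0^2\omega^2\}\le1-k\le C\ell_0^2\omega^2 . \tag{8}$$

We define

$$w_x=L^{-3}+\Lambda^2\sum_{\gamma\in\Gamma}k_{x\gamma},\qquad w=\sum_{n=1}^Nw_{X_n},\qquad v=\int w_x,\qquad p=Nv .$$

Then $L^{-3}\le v\le C\Lambda^{29}L^{-3}$, $p\le C\Lambda^{29-a}J/L$, and $\mathbb Ew\le Bp$ pointwise. From (5) we get

$$v\|e\|_\infty+p\|\mathcal E\|+\sqrt{pv}\,\|e\|\le C\Lambda^{-11}. \tag{9}$$

Functions are identified with multiplication operators. We call the sample *good* if

$$\|\sqrt w\,\mathcal E\sqrt w\|\le\frac12,\qquad v\,\sup_x\int w\,e_x^2\le\Lambda^{-16}. \tag{10}$$

This property is preserved under left translations and under the deletion of sample points.

We use the following consequence of the matrix Chernoff inequality [18, Theorem 1.1]. If $M_n$ are independent positive semidefinite $D\times D$ matrices with $\|M_n\|\le r$, then

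$$\mathbb P\Big(\Big\|\sum M_n\Big\|\ge8\Big\|\sum\mathbb EM_n\Big\|+ru\Big)\le D\mathrm e^{-u},\qquad u>0. \tag{11}$$

**Lemma 3.** *The sample is good with probability at least $1-\mathrm e^{-\Lambda^3}$.*

*Proof.* We always take $u=\Lambda^4$ in (11).

For fixed $x$, the variables $v\int w_{X_n}e_x^2$ are bounded by $v^2\|e\|_\infty^2$, and their means add up to at most $Bpv\|e\|^2$. As a function of $x$, their sum belongs to $\mathcal P_{2L}$. By (9), (11) and a union bound over the net,

$$v\sup_x\int w\,e_x^2\le C\Lambda^{-18} \tag{12}$$

outside an event of probability $CL^3\mathrm e^{-\Lambda^4}$.

The operators $\mathcal Ew_{X_n}\mathcal E$ on $\mathcal P_L$ are positive semidefinite and have trace $v\|e\|^2$. Hence, outside an event of the same size,

$$p\|\sqrt w\,\mathcal E\|^2\le C\big(p^2\|\mathcal E\|^2+\Lambda^4pv\|e\|^2\big)\le C\Lambda^{-18}. \tag{13}$$

The norm of $\sqrt w\,\mathcal E\sqrt w$ equals that of the block matrix $(\sqrt{w_{X_n}}\,\mathcal E\sqrt{w_{X_{n'}}})_{n,n'}$. The diagonal blocks have norm at most $v\|e\|_\infty$. The off-diagonal part is four times the average, over all $I\subset\{1,\dots,N\}$, of the submatrix with rows in $I$ and columns in $I^c$. With $w_I=\sum_{n\in I}w_{X_n}$, the norm $\beta_I$ of this submatrix satisfies

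$$\beta_I^2=\Big\|\sum_{n\notin I}\sqrt{w_I}\,\mathcal E\,w_{X_n}\mathcal E\sqrt{w_I}\Big\| .$$

Fix $I$ and condition on the points with index in $I$. Suppose that (12) and (13) hold for $w_I$. The summands are then independent and act on a space of dimension at most $CL^3$. By (12) each has trace at most $C\Lambda^{-18}$. By (13) the sum of their means has norm at most $C\Lambda^{-18}$. Thus, for each $I$, we have $\beta_I\le C\Lambda^{-7}$ outside an event of probability $CL^3\mathrm e^{-\Lambda^4}$.

Since always $\beta_I\le\|w\|_\infty\|\mathcal E\|\le L^6$, it follows that

$$\mathbb E(\beta_I-C\Lambda^{-7})_+\le CL^9\mathrm e^{-\Lambda^4}.$$

Averaging over $I$ and Markov's inequality complete the proof. □

We call a function *slow* if its uniform distance from $\mathcal P_{5L/\Lambda^4}$ is at most $\mathrm e^{-\Lambda^5}$. The next lemma produces elements of $V$ that almost agree with a given polynomial wherever a slow cutoff function $m$ equals one.

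**Lemma 4.** *Let the sample be good and let $0\le m\le\min\{1,w\}$. Then $I+\mathcal Em$ is invertible. For bounded $F$, the function $S_F=(I+\mathcal Em)^{-1}F$ satisfies*

$$\|\sqrt wS_F\|\le2\|\sqrt wF\|,\qquad\|S_F-F\|_\infty\le2\Lambda^{-8}v^{-1/2}\|\sqrt wF\|\le\sqrt N\|F\|_\infty . \tag{14}$$

*If $m$ is slow and $F\in\mathcal P_{L/2}$, then $Q_F=\mathcal R(mS_F)\in V$ satisfies*

$$Q_F=F-(1-m)S_F+r_F,\qquad\|r_F\|_\infty\le\mathrm e^{-\Lambda^3/2}\|F\|_\infty . \tag{15}$$

*Proof.* Since $m\le w$, condition (10) gives for every $u$

$$\|\sqrt w\,\mathcal Emu\|\le\tfrac12\|\sqrt wu\|,\qquad\|\mathcal Emu\|_\infty\le\Lambda^{-8}v^{-1/2}\|\sqrt wu\| .$$

The Neumann series therefore converges and yields (14).

Because $\mathcal EmS_F=F-S_F$, the identity in (15) holds with $r_F=-(I-\Pi_L)(mS_F)$. Put $i_0=\lceil\Lambda^3\rceil$ and expand

$$mS_F=\sum_{i\ge0}m(-\mathcal Em)^iF .$$

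The terms with $i\ge i_0$ contribute at most $2^{-i_0}\sqrt N\|F\|_\infty$ in the supremum norm.

In the other terms we replace $m$ by its polynomial approximation. The operator $\mathcal E$ has norm at most $L^3$ on $L^\infty$, so the total change is at most $i_0^2(2L^3)^{i_0}\mathrm e^{-\Lambda^5}\|F\|_\infty$. Since $\mathcal E$ does not raise degrees, the resulting function has degree at most $L/2+5i_0L/\Lambda^4\le L$. It is thus annihilated by $I-\Pi_L$. This operator has norm at most $CL^{3/2}$ on $L^\infty$, and the bound on $r_F$ follows. □

### 3.2 A Cutoff Vanishing at the Sample

For an integer $1\le\nu\le\Lambda^2$ we put

$$t=\prod_{x\in\mathcal X}(1-k_x)^\nu,\qquad m=1-t,\qquad b=\sum_{x\in\mathcal X}k_x . \tag{16}$$

Then $0\le m\le\min\{1,\nu b\}\le\min\{1,w\}$. We also write $t_x=\prod_{x'\in\mathcal X\setminus\{x\}}(1-k_{x'})$.

**Lemma 5.** *With probability at least $1-CL^{-10}$ the following statements hold.*

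1. *$\|b\|_\infty\le C\Lambda$.*
2. *The functions $t$, $m$ and $t_x$, $x\in\mathcal X$, are slow.*
3. *If $x$ is a point of $\mathcal X$ nearest to $y\in G$, then $t_x(y)\ge\mathrm e^{-C\Lambda^2}$.*

*Proof.* The first statement follows from the scalar case of (11), with $u=13\Lambda$, and the net.

Each product in question has the form $\prod(1-s_i)$ with $0\le s_i\le1$ and $\sum s_i\le C\Lambda^3$. Expand it and keep the terms with at most $K=\lceil\Lambda^5\rceil$ factors $s_i$. This gives a polynomial of degree at most $4\ell_0K\le5L/\Lambda^4$. By the Bonferroni inequalities the error is at most $(C\Lambda^3)^{K+1}/(K+1)!\le\mathrm e^{-\Lambda^5}$.

Outside an event of probability $CN^2L^{-18}$, the points $X_n\gamma$ have mutual distances at least $L^{-6}$. In $t_x(y)$, the factors with $k_{x'}(y)\le\frac12$ have a product of at least $\mathrm e^{-2b(y)}$. There are at most $2b(y)$ other factors. Each of them is at least $cL^{-12}$ by (8), because $d(x',y)\ge L^{-6}/2$. □

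For $F=1$ the bound (14) is of order $\sqrt N$, which says nothing about the sign of $S_1$. The following lemma is the central step.

**Lemma 6.** *Let the sample be uniformly distributed and let $m$ be given by (16). With probability at least $1-CL^{-10}$, the sample is good and $\|S_1-1\|_\infty\le\frac12$.*

*Proof.* Let $S=S_1$ if the sample is good, and $S=1$ otherwise. Define $S^{(n)}$ in the same way from the sample without $X_n$. These functions belong to $\mathcal P_L$ and are bounded by $L^2$.

The range of $\mathcal E$ is orthogonal to the constants, so $\int S=1$. The distribution of $S$ is invariant under left translations. Consequently $\mathbb ES(x)=1$ for all $x$.

Suppose that the sample is good. Deleting $X_n$ lowers $m$ by a function $d_n$ with $0\le d_n\le w_{X_n}$. The resolvent identity and the self-adjointness of $\mathcal E$ give

$$S(x)-S^{(n)}(x)=-\langle g_x,d_nS^{(n)}\rangle,\qquad g_x=(I+\mathcal Em)^{-1}e_x .$$

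By the Cauchy–Schwarz inequality,

$$|S(x)-S^{(n)}(x)|^2\le\|S^{(n)}\|_\infty^2\;v\int w_{X_n}g_x^2 .$$

By (14) and (10) we have $v\int wg_x^2\le4\Lambda^{-16}$. This implies first $\|S^{(n)}\|_\infty\le2\|S\|_\infty$, and then

$$W(x):=\Big(\sum_n|S(x)-S^{(n)}(x)|^2\Big)^{1/2}\le4\Lambda^{-8}\|S\|_\infty . \tag{17}$$

If the sample is not good, we still have $W(x)\le L^4$.

Write $|\cdot|_q$ for the $L^q$-norm of a random variable, and $\mathbb E_n$ for the conditional expectation given $X_1,\dots,X_n$. We use two martingale inequalities for $q\ge2$. Burkholder's inequality [3] bounds the $L^q$-norm of a centred martingale by $q-1$ times that of its square function. The dual form of Doob's inequality states that $|\sum\mathbb E_nZ_n|_{q/2}\le\frac q2|\sum Z_n|_{q/2}$ for $Z_n\ge0$, and likewise with $\mathbb E_{n-1}$.

Since $S^{(n)}$ does not depend on $X_n$, the martingale differences of $S(x)$ are $(\mathbb E_n-\mathbb E_{n-1})(S(x)-S^{(n)}(x))$. The two inequalities and Jensen's inequality give

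$$|S(x)-1|_q\le2q^{3/2}|W(x)|_q .$$

Choose $q=\Lambda$, and let $\beta$ be the $L^q$-norm of $\|S-1\|_\infty$. Taking the maximum over the net costs a factor $2(CL^3)^{1/q}\le C$. From (17) and Lemma 3 we therefore obtain

$$\beta\le C\Lambda^{3/2}\big(\Lambda^{-8}(1+\beta)+L^4\mathrm e^{-\Lambda^2}\big).$$

Hence $\beta\le C\Lambda^{-6}$, and $\mathbb P(\|S-1\|_\infty>\frac12)\le(2\beta)^\Lambda\le L^{-10}$. □

## 4 Ghost Correction by Nonnegativity

A polycrystal with orientations $X_n$ and grain volumes $c_n\ge0$ is described by the measure $|\Gamma|^{-1}\sum_{n,\gamma}c_n\delta_{X_n\gamma}$. In the following theorem the volumes are unknown and may depend on the orientations in any way.

**Theorem 7.** *Let $H$ be $\kappa$-regular and let $X_1,\dots,X_N$ be independent with a common density bounded by $B$. Suppose that $L\ge L_0(\Gamma,\kappa,B)$ and that (1) holds with $a=600$. Then the following is true with probability at least $1-L^{-9}$. If $\mu$ is a finite nonnegative measure supported in $\mathcal X$, and $\mu'$ is any finite nonnegative measure on $G$ with the same pole figures up to degree $L$, then $\mu'=\mu$.*

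*Proof.* We first reduce to a uniform sample. Let $N_*=\lfloor JL^2\Lambda^{-a}\rfloor\ge L^2$. Generate the $X_n$ by rejection sampling from uniform points, accepting a point $x$ with probability $f(x)/B$. Outside an event of probability $\mathrm e^{-N_*/4}$, all $X_n$ occur among the first $\lceil2BN_*\rceil$ uniform points. The conclusion of the theorem passes to subsets. We may thus assume that the sample is uniform and satisfies the assumptions of Section 3.

Take $\nu=1$ and suppose that the conclusions of Lemmas 5 and 6 hold. By (8) and Lemma 5,

$$t(y)\ge\mathrm e^{-C\Lambda^2}d(y,\mathcal X)^2 . \tag{18}$$

By (15), the function $1-Q_1=tS_1-r_1$ belongs to $V$. It remains to remove the influence of $r_1$ near $\mathcal X$.

For a smooth function $u$, let $j(u)$ be the vector of its values and gradients at the points of $\mathcal X$, equipped with the maximum norm. All functions below are polynomials of degree at most $L^5$, so $|j(u)|\le L^5\|u\|_\infty$.

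Let $\alpha$ be a prescribed vector of values and gradients. The space $\mathcal P_1$ realizes every value and gradient at a single point, and $t_x(x)\ge\mathrm e^{-C\Lambda^2}$. Hence there are $u_x\in\mathcal P_1$, depending linearly on $\alpha$, such that $u_xt_x$ has the prescribed data at $x$ and $\|u_x\|_\infty\le\mathrm e^{C\Lambda^2}|\alpha|$. At the other points of $\mathcal X$, the function $t_x$ vanishes together with its gradient. Thus $j(\sum_xu_xt_x)=\alpha$.

Replacing each $t_x$ by its approximation in $\mathcal P_{5L/\Lambda^4}$ gives $F_\alpha\in\mathcal P_{L/2}$ with

$$\|F_\alpha\|_\infty\le\mathrm e^{C\Lambda^2}|\alpha|,\qquad|j(F_\alpha)-\alpha|\le\tfrac14|\alpha| .$$

Since $j(tS_{F_\alpha})=0$, formulas (14) and (15) imply

$$\|Q_{F_\alpha}\|_\infty\le\mathrm e^{C\Lambda^2}|\alpha|,\qquad|j(Q_{F_\alpha})-\alpha|\le\tfrac12|\alpha| .$$

The linear map $\alpha\mapsto j(Q_{F_\alpha})$ is therefore invertible, and its inverse has norm at most two. In particular, $V$ interpolates arbitrary values on $\mathcal X$.

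Choose $\alpha$ with $j(Q_{F_\alpha})=j(r_1)$, and put $u=Q_{F_\alpha}-r_1$. Then $j(u)=0$ and $\|u\|_\infty\le\mathrm e^{-\Lambda^3/3}$. Taylor's formula, Bernstein's inequality and (18) give

$$|u(y)|\le L^{10}\mathrm e^{-\Lambda^3/3}d(y,\mathcal X)^2\le\tfrac14t(y).$$

Consequently $Q=1-Q_1+Q_{F_\alpha}=tS_1+u$ belongs to $V$ and satisfies

$$\tfrac14t\le Q\le2t .$$

It vanishes on $\mathcal X$ and is positive elsewhere. From $\int Q\,\mathrm d\mu'=\int Q\,\mathrm d\mu=0$ we see that $\mu'$ is supported in $\mathcal X$. The interpolation property now gives $\mu'=\mu$. □

The bound on $N$ is optimal up to the logarithm. If $N>J(L+1)^2\ge\dim V$, the $N$ measures $\sum_\gamma\delta_{X_n\gamma}$ are linearly dependent as functionals on $V$. Any choice of positive volumes can then be perturbed without changing the pole figures.

Real grains have an orientation spread, and real textures have a background. The next theorem allows both. Here $\Pi_{L/2}\mu$ denotes the Fourier partial sum of a measure, including the odd degrees.

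**Theorem 8.** *Under the assumptions of Theorem 7, let $U$ be the set of rotations within distance $L^{-1}\log^8L$ of $\mathcal X$. With probability at least $1-L^{-9}$, any two probability measures $\mu,\mu'$ with the same pole figures up to degree $L$ satisfy*

$$\|\Pi_{L/2}(\mu-\mu')\|\le CL^{3/2}\mu(G\setminus U)+\mathrm e^{-\log^2L}.$$

*Proof.* The conclusion again passes to subsets of the sample, so we may assume that the sample is uniform. We use Lemmas 5 and 6 with $\nu=\lfloor\Lambda^2\rfloor$. By (8), we have $t\le(C\Lambda^{-2})^\nu\le\mathrm e^{-2\Lambda^2}$ on $U$. Hence

$$\int t\,\mathrm d\mu\le\mu(G\setminus U)+\mathrm e^{-2\Lambda^2}.$$

Since $tS_1-r_1\in V$ and $\frac12\le S_1\le\frac32$, we also have

$$\int t\,\mathrm d\mu'\le3\int t\,\mathrm d\mu+4\mathrm e^{-\Lambda^3/2}.$$

Let $F\in\mathcal P_{L/2}$ with $\|F\|=1$. From (14), $v\ge L^{-3}$ and $\|w\|_\infty\le C\Lambda^3$ we get $\|S_F\|_\infty\le CL^{3/2}$. As $Q_F\in V$, formula (15)ives

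$$\Big|\int F\,\mathrm d(\mu-\mu')\Big|=\Big|\int(tS_F-r_F)\,\mathrm d(\mu-\mu')\Big|\le CL^{3/2}\Big(\int t\,\mathrm d\mu+\mathrm e^{-\Lambda^3/2}\Big).$$

Taking the supremum over $F$ proves the theorem. □

A unit point mass has $\|\Pi_{L/2}\delta_x\|\asymp L^{3/2}$. So, apart from the last term, the entire ghost error is at most a constant times the norm of a single component carrying the background mass. The shape of the texture inside $U$ is arbitrary.

## 5 MISE Estimates

Let $s>\frac32$, and let $\mathcal F$ be the class of probability densities with $f(x\gamma)=f(x)$ for $\gamma\in\Gamma$ and $\|f\|_{2,s}\le B$. Constants may now depend on $s$ as well. The Cauchy–Schwarz inequality gives

$$\sum_\ell(2\ell+1)\|f_\ell\|\le C,\qquad f\in\mathcal F. \tag{19}$$

The class is thus uniformly bounded, and Section 3 applies with a larger value of $B$.

For an independent sample from $f\in\mathcal F$ we put

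$$\mu_N=\frac1{N|\Gamma|}\sum_{n,\gamma}\delta_{X_n\gamma},\qquad f^*_\psi(x)=(\mu_N*\psi)(x)=\int\psi(y^{-1}x)\,\mathrm d\mu_N(y).$$

We observe only the noisy pole figures

$$Y=A^*\mu_N+\frac\sigma{\sqrt N}\,\xi, \tag{20}$$

where $\xi$ is an independent standard Gaussian vector in $\mathcal Y$. The numbers $N$ and $\sigma\ge0$ are known.

For a zonal kernel with integral one, write $\psi=\sum_\ell(2\ell+1)\hat\psi(\ell)\chi_\ell$. By [9, Theorem 10], the MISE of $f^*_\psi$ is at most

$$\mathrm{AMISE}_{2,s}(f_\psi^*)=\sup_{\ell\ge1}\frac{|1-\hat\psi(\ell)|^2}{\ell^s(\ell+1)^s}\,\|f\|_{2,s}^2+\frac{\|\psi\|^2}N .$$

The averaging over $\Gamma$ does not affect this bound, since it is an orthogonal projection that fixes $f$.

**Theorem 9.** *Let $H$ be $\kappa$-regular and $L\ge L_0(\Gamma,\kappa,B,s)$. Suppose that $\log^aL\le J\le L$ and $(1+\sigma^2)N\le JL^2/\log^aL$. There is an estimator $\tilde\mu\in\mathcal P_{L/2}$, based on (20), such that for all $f\in\mathcal F$ and all kernels $\psi\in\mathcal P_{L/2}$ the function $\tilde f_\psi=\tilde\mu*\psi$ satisfies*

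$$\mathbb E\|\tilde f_\psi-f^*_\psi\|^2\le\frac{\|\psi\|^2}{N\log L}. \tag{21}$$

*If $\psi$ is moreover zonal with integral one, then*

$$\mathbb E\|\tilde f_\psi-f\|^2\le\big(1+(\log L)^{-1/2}\big)^2\,\mathrm{AMISE}_{2,s}(f^*_\psi). \tag{22}$$

*Proof.* We first describe the estimator. With an auxiliary standard Gaussian vector $\xi'$, put $Y^\pm=Y\pm\sigma N^{-1/2}\xi'$. The two noise vectors are independent and have variance $2\sigma^2/N$ in each direction. By Jensen's inequality, this randomization can be averaged out at the end.

For $Q\in V$, let $Y^\pm[Q]=\langle Y^\pm,q\rangle$, where $q$ is the solution of $Aq=Q$ with least norm. Given the sample, $Y^\pm[Q]$ is Gaussian with mean $\int Q\,\mathrm d\mu_N$. By (4),

$$\operatorname{Var}\big(Y^\pm[\mathcal Ru]\mid X_1,\dots,X_N\big)\le\frac{12\sigma^2L}{NJ}\langle u,\mathcal Ru\rangle . \tag{23}$$

With $n_0=\lfloor\Lambda^5/2\rfloor$ we define

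$$\hat b(x)=N|\Gamma|\,Y^+[\mathcal Rk_x],\qquad m=\sum_{0.4\,n_0\Lambda^{-3}\le i\le n_0}\binom{n_0}i\Big(\frac{\hat b^2}{\Lambda^3}\Big)^i\Big(1-\frac{\hat b^2}{\Lambda^3}\Big)^{n_0-i}.$$

Since $\hat b\in\mathcal P_{4\ell_0}$, the function $m$ is slow. Form $S_F$ and $Q_F$ with this $m$, and define $\tilde\mu$ by

$$\langle\tilde\mu,F\rangle=Y^-[Q_F],\qquad F\in\mathcal P_{L/2}.$$

If $I+\mathcal Em$ is singular, or if the resulting function has norm larger than $L^2$, we set $\tilde\mu=0$ instead.

Next we show that $m$ is a suitable cutoff. With $b$ as in (16),

$$\hat b(x)-b(x)=\sum_{n=1}^N\sum_{\gamma}(\mathcal Ek_x)(X_n\gamma)+\text{Gaussian noise}.$$

The $N$ independent summands are bounded by $v\|e\|_\infty$, and their variances add up to at most $Cpv\|e\|^2$. By (19), the sum of their means has modulus at most $p\|\mathcal Ef\|_\infty\le Cp\|\mathcal E\|$. Since $\langle k,\mathcal Rk\rangle\le Cv$, the noise has variance at most $C\sigma^2pL/J\le C\Lambda^{29-a}$.

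By (9), Bernstein's tail inequality, the net, and Lemmas 3 and 5, the following event $\Omega$ has probability at least $1-CL^{-10}$: the sample is good, $\|b\|_\infty\le C\Lambda$, and $\|\hat b-b\|_\infty\le\frac14$.

On $\Omega$, the value $m(x)$ is a binomial tail probability, so $0\le m\le1$. Chernoff's bound gives $m\le\mathrm e^{-c\Lambda^2}$ where $b\le\frac14$, and $m\ge1-\mathrm e^{-c\Lambda^2}$ where $b\ge1$. The latter set contains $\mathcal X$. Moreover, $w\ge L^{-3}$ everywhere and $w\ge1$ where $b>\frac14$. Hence $m\le w$, and Lemma 4 applies.

Condition on the sample and on $Y^+$, and suppose that $\Omega$ occurs. Let $F\in\mathcal P_{L/2}$ with $\|F\|=1$. By (14) and (15), the conditional mean of $Y^-[Q_F]$ differs from $\int F\,\mathrm d\mu_N$ by at most $L^{-10}$. By (10) and (14),

$$\langle mS_F,\mathcal R\,mS_F\rangle\le\frac32\int wS_F^2\le6\int wF^2 .$$

So the conditional variance is at most $C\sigma^2L(NJ)^{-1}\int wF^2$. Since $\mathbb Ew\le Cp$, the expectation of this bound is at most $C\Lambda^{29-a}/N$.

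The squares of an orthonormal basis of $\mathcal P_{L/2}$ add up to the constant $\dim\mathcal P_{L/2}$. Hence the corresponding conditional variances add up to at most $L^3$. As $\|\Pi_{L/2}\mu_N\|\le CL^{3/2}$, the Gaussian tail bound shows that on $\Omega$ the truncation occurs with probability at most $C\mathrm e^{-cL}$. In every case the error is bounded by $2L^2$. Altogether,

$$\mathbb E\Big(\langle\tilde\mu,F\rangle-\int F\,\mathrm d\mu_N\Big)^2\le\frac{C\Lambda^{29-a}}N+CL^{-6}\le\frac1{N\Lambda}.$$

Applying this to the normalized functions $y\mapsto\psi(y^{-1}x)$ and integrating over $x$ gives (21). The triangle inequality gives (22). □

The optimal Jackson type kernel of [9, Theorem 11], tuned to the radius $B$, has bandwidth of order $N^{1/(2s+3)}\le\sqrt L$. It is therefore admissible in (22). The bound of order $N^{-2s/(2s+3)}$ in that theorem thus holds for pole figure data with the same leading constant.

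Our last result shows that the condition on $N$ in Theorem 9 is sharp up to the logarithm when $\sigma\ge1$.

**Theorem 10.** *Let $H$ be $\kappa$-regular, $J\le L$, $\sigma\ge1$ and $\sigma^2N\ge JL^2$. Then every estimator $\tilde f$ based on (20) satisfies*

$$\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|^2\ge c\,\min\Big\{1,\frac{\sigma^4}{JL^2}\Big\}^{\frac{2s}{2s+3}}.$$

*Proof.* Put $\varphi(x)=(\sigma\sqrt N|\Gamma|)^{-1}\sum_\gamma A^*\delta_{x\gamma}$. After rescaling we observe $\sum_n\varphi(X_n)+\xi$. Denote its distribution by $\mathbb P_f$.

The kernel $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$ is invariant under simultaneous left translations. Counting dimensions and using (6), we find

$$|K|\le\frac{\dim\mathcal Y}{\sigma^2N}\le C,\qquad\int K(x,y)^2\,\mathrm dy\le\frac{\|AA^*\|_{\mathrm{HS}}^2}{\sigma^4N^2}\le\frac{CJL^2}{\sigma^4N^2}.$$

Let $f$ and $f+u$ belong to $\mathcal F$, where $u$ contains only odd degrees. Then $\int u=0$ and $\int u\varphi=0$. Let $\Phi$ be the standard Gaussian density on $\mathcal Y$. We change the distribution of the $X_n$ one at a time and apply the Cauchy–Schwarz inequality. This gives

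$$\|\mathbb P_{f+u}-\mathbb P_f\|_1^2\le N^2\Big\|\int u(x)\Phi(\cdot-\varphi(x))\,\mathrm dx\Big\|_1^2\le N^2\iint u(x)u(y)\,\mathrm e^{K(x,y)}\,\mathrm dx\,\mathrm dy .$$

The constant and linear terms of the exponential contribute nothing, and $|\mathrm e^K-1-K|\le CK^2$. Hence

$$\|\mathbb P_{f+u}-\mathbb P_f\|_1^2\le C\frac{JL^2}{\sigma^4}\|u\|^2 . \tag{24}$$

The $\Gamma$-invariant part of $\mathrm{Harm}_\ell$ has dimension

$$\frac{2\ell+1}{|\Gamma|}\sum_\gamma\chi_\ell(\gamma)=\frac{(2\ell+1)^2}{|\Gamma|}+\mathcal O(\ell).$$

Let $\ell_1=\lceil C_1\max\{1,JL^2/\sigma^4\}^{1/(2s+3)}\rceil$ with a large constant $C_1$. There are $D\asymp\ell_1^3$ orthonormal $\Gamma$-invariant harmonics $u_1,\dots,u_D$ of odd degree at most $\ell_1$. For a small constant $\varepsilon$, all the functions

$$1+\varepsilon\,\ell_1^{-s-3/2}\sum_{i=1}^D\pm u_i$$

belong to $\mathcal F$; they are positive because $s>\frac32$. By (24), two of them that differ in one sign give distributions at distance at most $C\varepsilon$. Assouad's lemma [19, Theorem 2.12] now bounds the maximal risk from below by $cD\varepsilon^2\ell_1^{-2s-3}$, which is the assertion. □

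## References

[1] S. Bernstein and H. Schaeben. A one-dimensional Radon transform on SO(3) and its application to texture goniometry. arXiv:math-ph/0407027, 2004.

[2] H. J. Bunge and C. Esling. Determination of the odd part of the texture function. *J. Physique Lett.*, 40:627–628, 1979.

[3] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158:75–94, 1988.

[4] E. J. Candès, J. Romberg, and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inform. Theory*, 52:489–509, 2006.

[5] M. Carlsen et al. Texture tomography with high angular resolution utilizing sparsity. arXiv:2407.11022, 2024.

[6] S. Chrétien and S. Darses. Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality. *Statist. Probab. Lett.*, 82:1479–1487, 2012.

[7] D. L. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci. USA*, 102:9446–9451, 2005.

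[8] F. Filbir and K. Schröder. Exact recovery of discrete measures from Wigner D-moments. Preprint, 2016.

[9] R. Hielscher. Kernel density estimation on the rotation group. Preprint 2010-7, Fakultät für Mathematik, TU Chemnitz, 2010. Theorem numbers refer to this preprint; see also *J. Multivariate Anal.*, 119:119–143, 2013.

[10] R. Hielscher and H. Schaeben. A novel pole figure inversion method: specification of the MTEX algorithm. *J. Appl. Cryst.*, 41:1024–1037, 2008.

[11] S. Kunis, H. M. Möller, and U. von der Ohe. Prony's method on the sphere. *SMAI J. Comput. Math.*, S5:87–97, 2019.

[12] S. Matthies. On the reproducibility of the orientation distribution function of texture samples from pole figures (ghost phenomena). *Phys. Status Solidi B*, 92:K135–K138, 1979.

[13] S. Matthies and G. W. Vinel. On the reproduction of the orientation distribution function of texturized samples from reduced pole figures using the conception of a conditional ghost correction. *Phys. Status Solidi B*, 112:K111–K114, 1982.

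[14] V. I. Morgenshtern and E. J. Candès. Super-resolution of positive sources: the discrete setup. *SIAM J. Imaging Sci.*, 9:412–444, 2016.

[15] S. Petra and C. Schnörr. Average case recovery analysis of tomographic compressive sensing. *Linear Algebra Appl.*, 441:168–198, 2014.

[16] S. Schmidt. GrainSpotter: a fast and robust polycrystalline indexing algorithm. *J. Appl. Cryst.*, 47:276–284, 2014.

[17] J. A. Tropp. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 25:1–24, 2008.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.
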